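# TOWARDS A SIMPLER PROOF OF ROBUSTNESS CERTIFICATION AGAINST UNIVERSAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng et al. (2023) showed that a certificate against universal perturbations (UPs), computed on a random batch, extends to the whole data distribution up to an explicit error. Their proof invokes Bennett's inequality and a monotonicity property of its exponent. We prove the full theorem by checking the sign of one logarithmic derivative. The proof quotes no concentration inequality and uses neither moment generating functions nor relative entropy. It also gives a slightly smaller error term in closed form.

## 1 Introduction

A deployed classifier may face an attacker who adds the same perturbation to every input. A useful guarantee against such a UP has to cover the data distribution, although a verifier can inspect only finitely many samples. Zeng et al. (2023) handle this in two steps. Their Theorem 1 writes the worst-case certified accuracy on a batch as a mixed integer program. Their Theorem 2, the main theoretical result, transfers the value of this program to the population. Later work on UP verification relies on that transfer (Banerjee & Singh, 2024).

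The published proof of Theorem 2 delegates its probabilistic work to Bennett's inequality. Citing Hoeffding's inequality instead would shorten the text, but would again leave that work to a reference. This leads to a question:

*How little is needed to prove the population guarantee, with its exact error term, when no concentration result is taken for granted?*

Our contributions are as follows:

- We give a self-contained proof of Theorem 2 whose only analytic estimates are $x(1-x)\le 1/4$ and $\ln(1+u)<u$ for $u>0$. The key fact is that a binomial tail, multiplied by the exponential of a suitable quadratic, increases term by term with the success probability.
- We obtain every assertion of the theorem, simultaneously for all perturbations and with a strictly smaller error term.
- We identify the steps saved relative to the original proof and to the shortest alternatives we know.

Theorem 1 is not needed for the main proof. We include a short verification so that the whole certificate is covered.

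## 2 Background and Related Work

**Certification Against UPs** The framework and both theorems are due to Zeng et al. (2023), who build on the linear relaxations of Xu et al. (2020). We keep their idea of evaluating the batch at the perturbation that is worst for the population. That perturbation does not depend on the batch, so no uniform convergence is required.

**Binomial Tail Bounds** The bound $e^{-2nt^2}$ that we prove along the way is classical (Okamoto, 1959; Hoeffding, 1963). Mulzer (2018) surveys five proofs of Chernoff-type bounds. The closest to ours is the encoding, or likelihood ratio, argument (Chen, 2013; Morin et al., 2017), which also compares two binomial laws. It produces a relative entropy in the exponent, and a separate estimate then makes that exponent quadratic.

**Differentiation in the Parameter** Differentiating the probability of an event with respect to the success probability is a standard technique in percolation. In particular, the exponential steepness inequality of Grimmett & Piza (1997), presented in Grimmett (2006, Section 2.5), uses a correlation inequality to bound the logarithmic derivative for any increasing event. Our lemma applies this idea to a threshold event, where the sign can be read off each term. The same derivative occurs in the usual proof of the binary Pinsker inequality. The calculation may well be folklore, and we claim no priority for it. Our contribution is the resulting proof of the certification theorem.

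## 3 Methodology

### 3.1 Problem Formulation

Fix a network $f:\mathbb{R}^d\to\mathbb{R}^K$ with $K\ge2$, and let $\Delta=\{\delta:\|\delta\|_\infty\le\epsilon\}$. The batch $D_n=\{z^{(1)},\dots,z^{(n)}\}$ consists of independent samples $z^{(i)}=(\mathbf{x}_i,y_i)$ with law $\mathbb{P}$. Write $\mathbf{m}_{y,j}=f_y-f_j$ for the margin of class $y$ over class $j$.

A bound generation procedure $\mathcal{B}$ is a fixed measurable map. To each sample $z=(\mathbf{x},y)$ it assigns affine functions $\ell_{z,j}$, for $j\ne y$, such that

$$\ell_{z,j}(\delta)\le \mathbf{m}_{y,j}(\mathbf{x}+\delta)\qquad\text{for all }\delta\in\Delta. \tag{1}$$

The indicator that $z$ is certified at $\delta$ is

$$c(z,\delta)=\mathbb{1}\Big(\min_{j\ne y}\ell_{z,j}(\delta)>0\Big).$$

### 3.2 The Mixed Integer Formulation on a Batch

Abbreviate $\ell_{ij}=\ell_{z^{(i)},j}$. Take a constant $\tau$ with $\tau\ge\sum_{j\ne y_i}|\ell_{ij}(\delta)|$ for all $i$ and all $\delta\in\Delta$.

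**Theorem 1** (Zeng et al., 2023)**.** *Consider minimizing $\frac1n\sum_i q_i$ over $\delta\in\Delta$ and $q_i,s_{ij}\in\{0,1\}$, subject to the following constraints for all $i$ and all $j,j'\ne y_i$:*

$$-\tau(1-q_i)\le\sum_{j\ne y_i}s_{ij}\ell_{ij}(\delta)\le\tau q_i, \tag{2}$$

$$\sum_{j\ne y_i}s_{ij}=1, \tag{3}$$

$$s_{ij}\ell_{ij}(\delta)-\tau(1-s_{ij})\le\ell_{ij'}(\delta). \tag{4}$$

*This program has the same optimal value and the same optimal perturbations as $\min_{\delta\in\Delta}\frac1n\sum_i c(z^{(i)},\delta)$.*

Here $s_{ij}$ selects a class with the smallest bound, and $q_i$ records whether that bound is positive. Appendix A.1 gives a condensed form of the original verification.

## 4 Generalization to the Population

We now turn to the main theorem, which relates three quantities.

**Definition 1.** *For $\delta\in\Delta$, the **actual robust probability** (ARP) is*

$$U(\delta)=\mathbb{P}\Big(\min_{j\ne y}\mathbf{m}_{y,j}(\mathbf{x}+\delta)>0\Big).$$

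*The **certified robust probability** and the **certified robust rate** are, respectively,*

$$V^{\mathcal{B}}(\delta)=\mathbb{P}\big(c(z,\delta)=1\big),\qquad \hat V^{\mathcal{B}}(\delta;D_n)=\frac1n\sum_{i=1}^n c(z^{(i)},\delta).$$

Eq. (1) gives $V^{\mathcal{B}}\le U$. As in the original statement, $\delta^*$ denotes a minimizer of $U$ on $\Delta$. (One exists for continuous $f$, since $U$ is then lower semicontinuous by Fatou's lemma and $\Delta$ is compact.)

**Theorem 2** (population certificate for the ARP)**.** *Let $n\ge1$ and $0<\xi<1$. The equation*

$$(1+4t)\ln(1+4t)-4t=\frac4n\ln(1/\xi) \tag{5}$$

*has a unique positive root $t^*(\xi,n)$, which decreases in $n$ and in $\xi$. For $t=t^*(\xi,n)$, on an event of $\mathbb{P}^n$-probability at least $1-\xi$, every $\delta\in\Delta$ satisfies*

$$U(\delta)\ge\min_{\delta'\in\Delta}\hat V^{\mathcal{B}}(\delta';D_n)+U(\delta^*)-V^{\mathcal{B}}(\delta^*)-t \tag{6}$$

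*and*

$$U(\delta)\ge\min_{\delta'\in\Delta}\hat V^{\mathcal{B}}(\delta';D_n)-t. \tag{7}$$

*The same holds for $t=t_0:=\sqrt{\ln(1/\xi)/(2n)}$, and $t_0<t^*(\xi,n)$.*

The complete proof is in Appendix A.2. With $t=t^*$, Eqs. (6) and (7) are Eqs. (13) and (14) of Zeng et al. (2023). The last sentence of the theorem is a small strengthening.

The argument runs as follows. The number of samples certified at $\delta^*$ is binomial with success probability $p=V^{\mathcal{B}}(\delta^*)$. The certificate can fail only if this number exceeds $n(p+t)$. Keep that threshold fixed and raise the success probability from $p$ to $p+t$. Every term of the tail grows by a factor of at least $e^{2nt^2}$, and the terms still sum to at most one. The original tail was therefore at most $e^{-2nt^2}$.

## 5 Evaluation

All the proofs below reduce the theorem to the same binomial tail. We compare them with their cited inequalities written out.

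**Comparing to the original proof** Zeng et al. (2023) apply the inequality of Bennett (1962). Its standard proof has four steps:

1. Apply Markov's inequality to an exponential.
2. Factor the moment generating function.
3. Show that $\mathbb{E}e^{\lambda Y}\le\exp\big(\sigma^2(e^\lambda-1-\lambda)\big)$ for $\lambda>0$ and centered $Y\le1$ of variance $\sigma^2$.
4. Optimize over $\lambda$.

A fifth step removes the unknown variance, using the fact that $\sigma^2h(t/\sigma^2)$ decreases in $\sigma^2$, where $h(u)=(1+u)\ln(1+u)-u$. We replace all five steps by the sign check in Eq. (8) and the inequality $\ln(1+u)<u$.

**Comparing to Hoeffding's inequality** This route avoids the fifth step but keeps the first four. The third becomes Hoeffding's lemma, usually proved by a second-order estimate of a logarithmic moment generating function. It also needs the comparison $t_0<t^*$ that we use.

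**Comparing to the likelihood ratio argument** This is the shortest alternative we know, and it has two stages. With $a=p+t$, one first shows that the likelihood ratio of the two binomial laws is monotone in the number of successes. Evaluating it at the threshold and summing gives the tail bound $e^{-n\,\mathrm{KL}(a\|p)}$ (Mulzer, 2018, Section 3.4). One then proves Pinsker's inequality $\mathrm{KL}(a\|p)\ge2t^2$ by differentiating in $p$.

The second stage alone is the calculation in Eq. (8) at $k=na$. Doing that calculation for $k>na$ takes no more effort and makes the first stage unnecessary. The saving is smaller here than in the other two comparisons. What we give up is the intermediate entropy bound, which Theorem 2 does not need.

**Size of the error term** For $\xi=0.1$ and $n=100$, we have $t^*\approx0.1147$ and $t_0\approx0.1073$. For $n=1000$, the values are about $0.0347$ and $0.0339$.

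## 6 Conclusion

The population certificate of Zeng et al. (2023) follows from the term-by-term monotonicity of one finite sum. The proof requires no concentration theorem, keeps the original assumptions and conclusions, and replaces the implicitly defined error term by a smaller explicit one.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Fix $\delta\in\Delta$ and put $\mu_i=\min_{j\ne y_i}\ell_{ij}(\delta)$. Eqs. (2) and (3) imply $\mu_i\le\tau q_i$. Hence every feasible choice has $q_i\ge\mathbb{1}(\mu_i>0)=c(z^{(i)},\delta)$.

To attain equality, take $q_i=\mathbb{1}(\mu_i>0)$, set $s_{ij}=1$ for one minimizing class $j$, and set the other $s_{ij}$ to zero. Then Eq. (3) holds. Eq. (2) reads $0\le\mu_i\le\tau$ if $\mu_i>0$, and $-\tau\le\mu_i\le0$ otherwise. Eq. (4) reads either $\mu_i\le\ell_{ij'}(\delta)$ or $-\tau\le\ell_{ij'}(\delta)$. All of these follow from the definitions of $\mu_i$ and $\tau$.

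Thus, for each $\delta$, the least feasible objective is $\frac1n\sum_i c(z^{(i)},\delta)$. □

### A.2 Proof of Theorem 2

We first prove the classical tail bound directly.

**Lemma 1.** *If $S$ is binomial with parameters $n\ge1$ and $p\in[0,1]$, then $\Pr\big(S>n(p+t)\big)\le e^{-2nt^2}$ for every $t>0$.*

*Proof.* Put $a=p+t$. The event is empty if $a\ge1$, so assume $a<1$ and define

$$F(x)=\sum_{na<k\le n}\binom nk x^k(1-x)^{n-k}\,e^{2n(a-x)^2}.$$

For $0<x<a$, the $k$-th summand is positive and has logarithmic derivative

$$\frac{k-nx}{x(1-x)}-4(na-nx)>0, \tag{8}$$

because $k-nx>na-nx>0$ and $x(1-x)\le1/4$. So the continuous function $F$ increases on $[0,a]$. Since $F(a)$ is a sum of binomial probabilities,

$$e^{2nt^2}\Pr(S>na)=F(p)\le F(a)\le1.\qquad\square$$

We now deduce the theorem.

*Proof of Theorem 2.* The left side of Eq. (5) equals $4\int_0^t\ln(1+4s)\,ds$, which increases continuously and strictly from $0$ to $\infty$ on $t\ge0$. The right side is positive and decreases in $n$ and $\xi$. This gives the existence, uniqueness and monotonicity of $t^*$. Moreover,

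$$\ln(1/\xi)=n\int_0^{t^*}\ln(1+4s)\,ds<n\int_0^{t^*}4s\,ds=2n(t^*)^2,$$

so $t_0<t^*$. It therefore suffices to prove Eqs. (6) and (7) for $t=t_0$.

Since $\delta^*$ does not depend on the batch, $S=\sum_i c(z^{(i)},\delta^*)$ is binomial with parameters $n$ and $V^{\mathcal{B}}(\delta^*)$. By Lemma 1, with probability at least $1-e^{-2nt_0^2}=1-\xi$,

$$\min_{\delta'\in\Delta}\hat V^{\mathcal{B}}(\delta';D_n)\le\frac Sn\le V^{\mathcal{B}}(\delta^*)+t_0.$$

On this event the right side of Eq. (6) is at most $U(\delta^*)$, which is at most $U(\delta)$ for every $\delta\in\Delta$. This proves Eq. (6). Eq. (7) follows because $U(\delta^*)\ge V^{\mathcal{B}}(\delta^*)$. □
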